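\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wtX}{\widetilde{X}}
\newcommand{\OL}{O_{\calL^2}}
\newcommand{\nrm}[1]{\left\|#1\right\|_{\calL^2}}

\title{A short proof of the strong convergence of Gaussian SDE filters\\
via a discrete Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian SDE filter of Le Fay, S\"arkk\"a and Corenflos samples a stochastic
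differential equation (SDE) with additive noise by replacing the Brownian motion with
parabolas and taking one Kalman step along each of them. Their main theorem gives the
sampler strong local order $1.5$ and strong global order $1$, assuming a single derivative
of the drift. We give a short, self-contained proof of this theorem. We insert the exact
solution into the scheme and split the resulting defect into a martingale difference, a
telescoping term and a negligible remainder. The only auxiliary lemma is an identity
between Gaussian measures. The proof requires no more than Lipschitz coefficients, holds
in every dimension, and allows unbounded drifts and degenerate noise. It also avoids a
one-step bias estimate in the original proof which, as we show by example, can fail under
the stated hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be the $\bbR^d$-valued solution of the additive-noise stochastic differential
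equation (SDE)
\begin{equation}\label{eq:sde}
  \dd X_t=\mu(X_t,t)\,\dd t+\sigma(t)\,\dd B_t,\quad t\in[0,T],\qquad X_0=Z,
\end{equation}
where $B$ is a standard Brownian motion in $\bbR^m$ and $Z$ is square-integrable and
independent of $B$. We work on the grid $t_k=k\delta$, $0\le k\le K$, with $\delta=T/K$.

A probabilistic solver reports a distribution that models its own discretisation error.
\citet{LeFay} built such a solver for~\eqref{eq:sde} from the Brownian parabolas of
\citet{Foster} and the Gaussian filters for ordinary differential equations (ODEs) of
\citet{Schober} and \citet{Tronarp}. Their main result \citep[Th.~3.1]{LeFay} concerns the
zeroth-order extended Kalman filter (EKF0). It states that the $\calL^2$ error is
$O(\delta^{3/2})$ after one step and $O(\delta)$ on the whole grid, provided $\mu$ is
bounded and $C^1$ with bounded derivatives and $\sigma$ is $C^1$.

Their proof, the only one we know of, passes through the exact solution of the ODE driven
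by the parabolas. Four lemmas lead to local expansions of that solution and of the filter.
The remainders are then correlated across all pairs of steps, which gives a nonlinear
recursion for the error, and two convergence theorems of \citet{Foster} lead back
to~\eqref{eq:sde}.

The difficulty of the theorem is that the drift has only one derivative. The textbook route
to order $1$ requires a one-step bias of size $O(\delta^2)$
\citep[Ch.~1]{MilsteinTretyakov}, and the original proof asserts bounds of this size.
Section~\ref{sec:bias} shows that they can fail for a $C^1$ drift. Moreover, the results
imported from \citet[Sec.~3]{Foster} are set in the framework of $C^\infty$ vector fields.
The same difficulty is familiar for other schemes. For the Euler--Maruyama scheme with a
bounded Lipschitz drift and identity diffusion matrix, stochastic sewing gives order
$1-\varepsilon$ \citep[Th.~2.1]{BDG}. \citet{KruseWu} reach order $1$ by evaluating the
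drift at random times, which changes the scheme. For the underlying quadrature problem,
\citet{AltmeyerChorowski} obtain order $1$ for Lipschitz functions of a class of stationary
diffusions.

We show that the biases need not be $O(\delta^2)$, because they telescope. Writing a sum as
a martingale plus a telescoping sum by means of a Poisson equation is an idea that goes
back to \citet{Gordin}; see \citet{MST} for Poisson equations in the numerical analysis of
SDEs. The closest arguments to ours are those of \citet{PedrottiWhalley}, who decompose the
local error of the unadjusted Langevin algorithm in this way, and of \citet{CCLZ}, who use
such a corrector for Heun's method. Both work with a Langevin diffusion started from its
invariant law, and~\eqref{eq:sde} need not have an invariant law. Our observation is that it
suffices to solve the Poisson equation of the \emph{standard Gaussian random walk}. That
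equation involves none of $\mu$, $\sigma$ and $\delta$, and it is solved by dividing two
Fourier transforms.

\paragraph{Outline and Contributions.}
\begin{enumerate}
  \item \textbf{Goal:} We prove Theorems~3.1 and~3.2 of \citet{LeFay} by a shorter
  argument, which needs neither boundedness nor differentiability of the drift.
  \item \textbf{Method Overview:} We compare the filter directly with~\eqref{eq:sde}. We
  (i) compute the defect of one step, (ii) remove its bias with a telescoping term, and
  (iii) sum with the inequalities of Doob and Gr\"onwall. The exact ODE solution, the
  correlations between steps and the imported convergence theorems are no longer needed.
\end{enumerate}

Section~\ref{sec:background} writes out the Kalman step and the parabola.
Section~\ref{sec:main} defines the samplers and states the theorems.
Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion}
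discusses the scope of the argument. The proofs are in Section~\ref{sec:proofs}.

\section{Background}\label{sec:background}

This section recalls the two components of the sampler. We write $|\cdot|$ for the
Euclidean norm of a vector and the Frobenius norm of a matrix, and
$\nrm{U}=(\bbE|U|^2)^{1/2}$. The notation $U=\OL(\delta^r)$ means $\nrm{U}=O(\delta^r)$.
Implied constants, and constants called $C$, may depend on the data of~\eqref{eq:sde} and on
the filter parameters, but never on $\delta$ or on the step index.

\subsection{The Gaussian ODE Filter}\label{sec:filter}

To advance an ODE $\dot x=f(x,t)$ from $t$ to $t+\delta$, the filter models each coordinate
of $x$, together with its derivative, by an independent integrated Ornstein--Uhlenbeck
process with parameters $\theta\ge0$ and $\eta>0$. Put
$\alpha(s)=\int_0^se^{-\theta r}\,\dd r$ and $a=\alpha(\delta)$. The transition matrix and
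covariance of this prior, with rows and columns indexed by $0$ and $1$, are
\[
  A=\begin{pmatrix}1&a\\0&e^{-\theta\delta}\end{pmatrix},\qquad
  Q=\eta^2\int_0^\delta
  \begin{pmatrix}\alpha(s)^2&\alpha(s)e^{-\theta s}\\
  \alpha(s)e^{-\theta s}&e^{-2\theta s}\end{pmatrix}\dd s .
\]
We allow any measurement variance $0\le R=O(\delta^2)$. The theorems of \citet{LeFay} take
$R=0$, and their supplementary remarks cover this larger range.

Start from the mean $(x,f(x,t))$ and the covariance $P=\operatorname{diag}(p,0)$ in each
coordinate. The predicted mean is $(y_0,y_1)=(x+af(x,t),\,e^{-\theta\delta}f(x,t))$, and the
predicted covariance is $P^-=APA^\top+Q=P+Q$. The EKF0 update assigns to the solution the
mean $y_0-\kappa\,(y_1-f(y_0,t+\delta))$ and the variance $P^-_{00}-\kappa P^-_{01}$, where
$\kappa=P^-_{01}/(P^-_{11}+R)$ is the gain. The posterior law of the solution is therefore
\begin{equation}\label{eq:posterior}
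  \calN\Big(x+w\,f(x,t)+\kappa\,f\big(x+af(x,t),\,t+\delta\big),\ (p+v)I_d\Big),
\end{equation}
where
\[
  \kappa=\frac{Q_{01}}{Q_{11}+R},\qquad w=a-\kappa e^{-\theta\delta},\qquad
  v=Q_{00}-\kappa Q_{01}\in[0,Q_{00}].
\]
On $[0,\delta]$ we have $e^{-\theta s}=1+O(\delta)$. Hence $Q_{00}=O(\delta^3)$,
$Q_{01}=\eta^2\delta^2/2+O(\delta^3)$ and $Q_{11}+R=\eta^2\delta+O(\delta^2)$, and
\begin{equation}\label{eq:weights}
  a=\delta+O(\delta^2),\qquad \kappa=\tfrac{\delta}{2}+O(\delta^2),\qquad
  w=\tfrac{\delta}{2}+O(\delta^2),\qquad v=O(\delta^3).
\end{equation}
The mean in~\eqref{eq:posterior} is thus a step of Heun's method with slightly perturbed
weights. This link between ODE filters and trapezoidal rules is known
\citep{Schober,Bosch}.

\subsection{The Parabola Approximation of the Brownian Motion}\label{sec:parabola}

For $u\in[0,1]$, let $W_k(u)=\delta^{-1/2}(B_{t_k+u\delta}-B_{t_k})$, which is a standard
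Brownian motion. The area under its bridge, $J_k=\int_0^1(W_k(u)-uW_k(1))\,\dd u$, has law
$\calN(0,I_m/12)$ and is independent of $W_k(1)$. The parabola of \citet{Foster} has the
same endpoints and time integral as $B$ on $[t_k,t_{k+1}]$:
\[
  \beta_k(t_k+u\delta)=B_{t_k}+\sqrt\delta\,\big(uW_k(1)+6u(1-u)J_k\big).
\]
In the notation of \citet{LeFay}, $I_{t_k,t_{k+1}}=-\sqrt{6\delta}\,J_k$. The filter only
uses the slopes at the two ends. After rescaling, these are
$\xi_k=\sqrt\delta\,\dot\beta_k(t_k)=W_k(1)+6J_k$ and
$\xi_k'=\sqrt\delta\,\dot\beta_k(t_{k+1})=W_k(1)-6J_k$, so that
\begin{equation}\label{eq:slopes}
  \xi_k,\ \xi_k'\sim\calN(0,4I_m),\qquad \tfrac12(\xi_k+\xi_k')=W_k(1).
\end{equation}

\section{Strong Convergence of the Filters}\label{sec:main}

Both samplers below apply the step~\eqref{eq:posterior} on $[t_k,t_{k+1}]$ to the random
vector field $f_k(x,t)=\mu(x,t)+\sigma(t)\dot\beta_k(t)$. The increment of the mean is
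\begin{equation}\label{eq:Psi}
  \Psi_k(x)=w\,f_k(x,t_k)+\kappa\,f_k\big(x+af_k(x,t_k),\,t_{k+1}\big).
\end{equation}

\subsection{The Gaussian SDE Filter}

The Gaussian SDE filter with EKF0 linearisation \citep[Alg.~2]{LeFay} begins each step at
the current sample, with $p=0$, and draws the next sample from the posterior. Its output is
\begin{equation}\label{eq:scheme}
  \wtX_{t_0}=Z,\qquad \wtX_{t_{k+1}}=\wtX_{t_k}+\Psi_k(\wtX_{t_k})+\nu_k,
\end{equation}
where the $\nu_k\sim\calN(0,vI_d)$ are independent of each other and of $(Z,B)$.

\begin{assumption}[Lipschitz coefficients]\label{ass:lip}
There is a constant $L$ such that, for all $x,x'\in\bbR^d$ and $t,t'\in[0,T]$,
\[
  |\mu(x,t)-\mu(x',t')|\le L\big(|x-x'|+|t-t'|\big),\qquad
  |\sigma(t)-\sigma(t')|\le L|t-t'|.
\]
\end{assumption}

\begin{theorem}[Strong convergence of the Gaussian SDE filter]\label{th:main}
Under Assumption~\ref{ass:lip}, the solution $X$ of~\eqref{eq:sde} and the output $\wtX$
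of~\eqref{eq:scheme} satisfy
\[
  \nrm{X_{t_1}-\wtX_{t_1}}=O(\delta^{3/2}),\qquad
  \nrm{\max_{0\le n\le K}|X_{t_n}-\wtX_{t_n}|}=O(\delta).
\]
\end{theorem}

We prove this in Section~\ref{sec:proof-main}.

\begin{remark}
A $C^1$ drift with bounded partial derivatives and a $C^1$ diffusion coefficient on $[0,T]$
satisfy Assumption~\ref{ass:lip}. Theorem~\ref{th:main} therefore contains
\citet[Th.~3.1]{LeFay}. It also dispenses with the boundedness of $\mu$, a hypothesis that
those authors expected could be relaxed (their Remark~3.2).
\end{remark}

\subsection{The Gaussian Mixture Solution}

The mixture filter with EKF0 linearisation \citep[Alg.~3]{LeFay} does not sample between
steps. It starts from $x=Z$ and $p=0$, and passes the mean and variance
in~\eqref{eq:posterior} on as the next values of $x$ and $p$. Given $(Z,B)$, its output at
time $t_n$ is therefore
\begin{equation}\label{eq:mixture}
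  \calN(\bar X_n,\,nvI_d),\qquad\text{where}\quad
  \bar X_0=Z,\quad \bar X_{k+1}=\bar X_k+\Psi_k(\bar X_k).
\end{equation}

\begin{theorem}[Strong convergence of the mixture filter]\label{th:mixture}
Let $\widehat X_{t_n}$ be drawn from~\eqref{eq:mixture}. Under Assumption~\ref{ass:lip},
\[
  \nrm{X_{t_1}-\widehat X_{t_1}}=O(\delta^{3/2}),\qquad
  \max_{0\le n\le K}\nrm{X_{t_n}-\widehat X_{t_n}}=O(\delta).
\]
\end{theorem}

We prove this in Section~\ref{sec:proof-mixture}.

\section{Examples}\label{sec:examples}

The proofs do not depend on this section. In both examples $d=m=1$, $\sigma\equiv1$, $Z=0$
and $\theta=R=0$, so that $a=\delta$, $w=\kappa=\delta/2$ and $v=\eta^2\delta^3/12$.

\subsection{Convergence Rates}

If $\mu\equiv0$, then $\Psi_k\equiv B_{t_{k+1}}-B_{t_k}$ by~\eqref{eq:slopes}, and
$\wtX_{t_n}-X_{t_n}=\sum_{k<n}\nu_k$. The $\calL^2$ error equals
$\eta\delta^{3/2}/\sqrt{12}$ for $n=1$ and $\eta\delta\sqrt{T/12}$ for $n=K$. Neither order
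in Theorem~\ref{th:main} can be improved.

\subsection{The One-Step Bias}\label{sec:bias}

The drift $\mu(x)=|x|^{3/2}/(1+x^2)$ is bounded and $C^1$ with a bounded derivative, so it
meets the hypotheses of \citet{LeFay}. Let $\zeta\sim\calN(0,1)$ and $c=\bbE|\zeta|^{3/2}$.
Since $|X_t-B_t|\le t\sup|\mu|$, dominated convergence gives, as $\delta\to0$,
\begin{align*}
  \bbE X_{t_1}&=\delta\int_0^1\bbE\,\mu(\sqrt{u\delta}\,\zeta)\,\dd u+O(\delta^2)
    =\big(\tfrac47c+o(1)\big)\,\delta^{7/4},\\
  \bbE\wtX_{t_1}&=\tfrac\delta2\,\bbE\,\mu(2\sqrt\delta\,\zeta)
    =\big(\sqrt2\,c+o(1)\big)\,\delta^{7/4}.
\end{align*}
The one-step bias thus has exact order $\delta^{7/4}$. The lemma on the local EKF0 step in
the supplement of \citet{LeFay} would give $\bbE\wtX_{t_1}=O(\delta^2)$ here. Its proof
treats the product of a centred Gaussian variable and $\partial_x\mu$ as centred, although
$\partial_x\mu$ is evaluated at a point that depends on that variable. By
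Theorem~\ref{th:main}, the convergence rates they state are correct nonetheless.

\section{Discussion}\label{sec:discussion}

The proof uses the filter only through the form~\eqref{eq:Psi} of its increment and the
orders~\eqref{eq:weights}, and it uses the parabola only through~\eqref{eq:slopes}. The
Poisson equation is solved in the space $\bbR^m$ of the noise, before $\sigma$ is applied.
This is why $\sigma$ may be degenerate or time-dependent at no extra cost.

If $\partial_x\mu$ is also Lipschitz in $x$, Taylor's formula shows that the
bias~\eqref{eq:bias} below is $O(\delta^2)$. Lemma~\ref{lem:poisson} and Step~2 can then be
omitted, and what remains is the classical consistency and stability argument
\citep{MilsteinTretyakov,KruseWu}. Those two short passages are all that is needed to work
with a Lipschitz drift.

We have not treated the first-order linearisation (EKF1), the marginalised filter of
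\citet{LeFay}, or drifts that are only locally Lipschitz, such as that of the
FitzHugh--Nagumo model. These also lie outside the original theorems.

\section{Supplementary Material}\label{sec:proofs}

Section~\ref{sec:aux} solves the Poisson equation. Sections~\ref{sec:proof-main}
and~\ref{sec:proof-mixture} prove the two theorems.

\subsection{Auxiliary result}\label{sec:aux}

Let $\gamma_u=\calN(0,uI_m)$, with $\gamma_0$ the point mass at the origin, and define the
signed measure
\[
  \pi=\int_0^1\gamma_u\,\dd u-\tfrac12(\gamma_0+\gamma_4).
\]
In rescaled coordinates, its first term describes where the exact solution evaluates the
drift during one step, and its second term describes where the filter does.

\begin{lemma}[Poisson equation for the Gaussian random walk]\label{lem:poisson}
There is a signed measure $\rho$ on $\bbR^m$ such that
\[
  \rho-\rho*\gamma_1=\pi,\qquad \int(1+|y|)\,|\rho|(\dd y)<\infty .
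\]
\end{lemma}

\begin{proof}
Put $\lambda=|\omega|^2/2$. At the frequency $\omega\in\bbR^m$, the Fourier transform of
$\gamma_u$ is $e^{-u\lambda}$, and that of $\pi$ is
\[
  h(\lambda)=\int_0^1e^{-u\lambda}\,\dd u-\tfrac12\big(1+e^{-4\lambda}\big).
\]
The function $h$ is analytic, vanishes at $0$, and is bounded on $[0,\infty)$, as is each
of its derivatives. Hence $q(\lambda)=h(\lambda)/(e^\lambda-1)$ extends smoothly across
$0$, and $q$ and its derivatives are $O(e^{-\lambda})$ as $\lambda\to\infty$. Thus
$\omega\mapsto q(|\omega|^2/2)$ is a real, even Schwartz function, and so it is the Fourier
transform of a real Schwartz function $\varphi$. The measure $\rho=\pi+\varphi(y)\,\dd y$
satisfies the moment bound, and $\rho-\rho*\gamma_1$ has Fourier transform
$(1-e^{-\lambda})(h+q)=h$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof-main}

We estimate the defects left by the exact solution in the recursion~\eqref{eq:scheme},
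\[
  D_k=X_{t_{k+1}}-X_{t_k}-\Psi_k(X_{t_k})-\nu_k,\qquad 0\le k<K.
\]
Let $\calF_k$ be generated by $Z$, $(B_t)_{t\le t_k}$ and $\nu_0,\dots,\nu_{k-1}$, and write
$\bbE_k=\bbE[\,\cdot\mid\calF_k]$. The pair $(W_k,\nu_k)$ is $\calF_{k+1}$-measurable and
independent of $\calF_k$. For $0\le k\le K$, put $\sigma_k=\sigma(t_k)$ and
\[
  g_k(y)=\mu\big(X_{t_k}+\sqrt\delta\,\sigma_ky,\ t_k\big),\qquad y\in\bbR^m .
\]
This random function is $\calF_k$-measurable. With $X^*=\sup_{t\le T}|X_t|$,
Assumption~\ref{ass:lip} gives
\begin{equation}\label{eq:g}
  |g_k(y)|\le C(1+X^*+|y|),\qquad |g_k(y)-g_k(y')|\le C\sqrt\delta\,|y-y'| .
\end{equation}
Here $X^*\in\calL^2$. Indeed, Gr\"onwall's inequality gives
$X^*\le C(1+|Z|+\sup_{t\le T}|\int_0^t\sigma\,\dd B|)$, and Doob's inequality bounds the last
term.

\paragraph{Step 1: the defect of one step.}
By the It\^o isometry, uniformly in $u\in[0,1]$,
\begin{equation}\label{eq:ito}
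  \int_{t_k}^{t_k+u\delta}\sigma(t)\,\dd B_t=\sqrt\delta\,\sigma_kW_k(u)+\OL(\delta^{3/2}).
\end{equation}
Since $|\mu(X_t,t)|\le C(1+X^*)$ and $a=\delta+O(\delta^2)$, the solution and the predictor
satisfy
\begin{align}
  X_{t_k+u\delta}&=X_{t_k}+\sqrt\delta\,\sigma_kW_k(u)+\OL(\delta),\label{eq:freeze}\\
  X_{t_k}+af_k(X_{t_k},t_k)&=X_{t_k}+\sqrt\delta\,\sigma_k\xi_k+\OL(\delta).\notag
\end{align}
Insert these into the drift terms of~\eqref{eq:sde} and~\eqref{eq:Psi}, respectively. As
$\mu$ is Lipschitz and $w,\kappa=\delta/2+O(\delta^2)$, we obtain
\begin{equation}\label{eq:defect}
  D_k=G_k+N_k+\OL(\delta^2),
\end{equation}
where
\begin{align*}
  G_k&=\delta\int_0^1g_k(W_k(u))\,\dd u-\tfrac\delta2\big(g_k(0)+g_k(\xi_k)\big),\\
  N_k&=\int_{t_k}^{t_{k+1}}\sigma(t)\,\dd B_t
       -\delta^{-1/2}\big(w\,\sigma_k\xi_k+\kappa\,\sigma_{k+1}\xi_k'\big)-\nu_k .
\end{align*}
Both $w\sigma_k$ and $\kappa\sigma_{k+1}$ equal $\frac\delta2\sigma_k+O(\delta^2)$. So,
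by~\eqref{eq:ito} and~\eqref{eq:slopes}, the terms $\sqrt\delta\,\sigma_kW_k(1)$ cancel in
$N_k$. Since $v=O(\delta^3)$, this leaves $N_k=\OL(\delta^{3/2})$. The Lipschitz bound
in~\eqref{eq:g} gives $G_k=\OL(\delta^{3/2})$. As $X_{t_1}-\wtX_{t_1}=D_0$, the local
estimate is proved.

The variable $N_k$ is centred and independent of $\calF_k$. Also $W_k(u)\sim\gamma_u$ and
$\xi_k\sim\gamma_4$ are independent of $\calF_k$. Therefore
\begin{equation}\label{eq:bias}
  \bbE_kN_k=0,\qquad \bbE_kG_k=\delta\int g_k\,\dd\pi .
\end{equation}

\paragraph{Step 2: the bias telescopes.}
Take $\rho$ from Lemma~\ref{lem:poisson} and set
\[
  V_k=\delta\int g_k\,\dd\rho,\qquad 0\le k\le K.
\]
By~\eqref{eq:g}, $\max_k|V_k|\le C\delta(1+X^*)=\OL(\delta)$. Assumption~\ref{ass:lip} gives
\[
  \big|g_{k+1}(y)-g_k(y+W_k(1))\big|
  \le L\Big(\big|X_{t_{k+1}}-X_{t_k}-\sqrt\delta\,\sigma_kW_k(1)\big|
  +L\delta^{3/2}|y|+\delta\Big).
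\]
By~\eqref{eq:freeze}, the integral of the right-hand side against $|\rho|$ is
$\OL(\delta)$. Hence
\begin{equation}\label{eq:V}
  V_k-V_{k+1}=H_k+\OL(\delta^2),\qquad
  H_k=\delta\int\big(g_k(y)-g_k(y+W_k(1))\big)\,\rho(\dd y).
\end{equation}
The Lipschitz bound in~\eqref{eq:g} gives $H_k=\OL(\delta^{3/2})$. Since
$W_k(1)\sim\gamma_1$ is independent of $\calF_k$, Fubini's theorem,
Lemma~\ref{lem:poisson} and~\eqref{eq:bias} yield
\[
  \bbE_kH_k=\delta\int g_k\,\dd(\rho-\rho*\gamma_1)=\delta\int g_k\,\dd\pi=\bbE_kG_k .
\]
Thus $M_k=G_k-H_k+N_k$ is $\calF_{k+1}$-measurable, with $\bbE_kM_k=0$ and
$M_k=\OL(\delta^{3/2})$. Combining~\eqref{eq:defect} and~\eqref{eq:V},
\begin{equation}\label{eq:decomposition}
  D_k=M_k+(V_k-V_{k+1})+\OL(\delta^2).
\end{equation}

\paragraph{Step 3: summation.}
Let $S=\max_{n\le K}|\sum_{k<n}D_k|$. Summing~\eqref{eq:decomposition} and applying Doob's
$\calL^2$ inequality to the martingale $\sum_{k<n}M_k$, we get
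\[
  \nrm{S}\le2\Big(\sum_{k<K}\nrm{M_k}^2\Big)^{1/2}+2\nrm{\max_{k\le K}|V_k|}+CK\delta^2
  =O(\delta),
\]
because $K=T/\delta$. The error $e_n=X_{t_n}-\wtX_{t_n}$ satisfies
\[
  e_n=\sum_{k<n}D_k+\sum_{k<n}\big(\Psi_k(X_{t_k})-\Psi_k(\wtX_{t_k})\big).
\]
The noise is additive, so every realisation of $f_k(\cdot,t)$ is $L$-Lipschitz. Every
realisation of $\Psi_k$ therefore has Lipschitz constant at most
$L|w|+L\kappa(1+aL)\le C\delta$. Hence $|e_n|\le S+C\delta\sum_{k<n}|e_k|$, and by induction
\[
  |e_n|\le(1+C\delta)^nS\le e^{CT}S\qquad\text{for all }n\le K .
\]
Taking the maximum over $n$ and then the $\calL^2$ norm proves the global estimate.\qed

\subsection{Proof of Theorem~\ref{th:mixture}}\label{sec:proof-mixture}

The means $\bar X_n$ follow the recursion~\eqref{eq:scheme} with $\nu_k=0$, and the
preceding proof applies unchanged to that case. By~\eqref{eq:mixture},
\[
  \nrm{X_{t_n}-\widehat X_{t_n}}\le\nrm{X_{t_n}-\bar X_n}+\sqrt{d\,n\,v}.
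\]
Since $v=O(\delta^3)$, both terms on the right are $O(\delta^{3/2})$ for $n=1$, and both
are $O(\delta)$ uniformly in $n\le K$.\qed

\end{document}
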